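# Minimax-Optimal Multi-Agent Online Source Seeking Under Unknown Non-Stochastic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $I$ agents that seek, for $K$ steps, the largest values of a disturbed linear field on $N$ points. For a known disturbance budget $B_K$, Du, Qian, Claudel and Sun stated the regrets $\widetilde{\mathcal O}(N^2\sqrt K+N^{5/2}B_K)$ for external disturbances and $\widetilde{\mathcal O}(N^2B_K^{1/3}K^{2/3})$ for internal ones. We allow both types at once, assume no knowledge of their size, and obtain

$$\widetilde{\mathcal O}\Big(\sqrt{NIK}+\sqrt I\,(NB^{\rm in})^{1/3}K^{2/3}+M^{\rm ex}\Big).$$

Here $B^{\rm in}$ is the Euclidean budget of the internal disturbance, and $M^{\rm ex}$ is the total mass of the external one, which is at most $\sqrt N$ times its Euclidean budget. For sensing areas of bounded size, all three terms are optimal up to logarithms. A polynomial-time version attains the first two terms and also improves both earlier bounds. The dynamics need not be invertible.

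## I. Introduction

In online source seeking, a team of agents repeatedly chooses where to stand in an unknown field, aiming to occupy the points where the field is largest. Information comes only from noisy readings near the chosen points. When the field moves and is disturbed in a way that has no statistical description, two difficulties arise: i) a disturbance at one point biases the estimates at others; and ii) the agents cannot tell in advance how long their readings will remain valid.

Du, Qian, Claudel and Sun [1] formulated this problem with two types of disturbances. An external one (Type I) alters only what is measured, while an internal one (Type II) enters the dynamics. They combined a discounted Kalman filter with a polytope confidence set to obtain the bounds quoted above. Their filter is tuned to the type and the budget, and they attribute the high power of $N$ to the confidence set that keeps the joint decision tractable. Our objective is to remove the tuning and find the correct dependence on $N$ and $I$.

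### A. Related Works

Confidence bounds were used for static sources in [2] and for undisturbed moving fields in [3]. With invertible dynamics, the problem is a linear bandit of dimension $N$ in which $I$ out of $N$ changing actions are selected. We quote bandit results in this notation. Without disturbances, one agent can attain $\widetilde{\mathcal O}(\sqrt{NK})$ [4], [5]. The general bound for several agents is $\widetilde{\mathcal O}(N\sqrt{IK}+NI)$ [6].

Internal disturbances correspond to non-stationary bandits [7]. The early analyses of forgetting least squares contain a gap [8], [9]. It recurs at step (8.d) in the proof of [1, Theorem 2], because $0\preceq M\preceq\Upsilon$ does not imply $\|\Upsilon^{-1}M\|\le1$. Wei and Luo [10] obtain the $K^{2/3}$ rate without knowing the budget, but for fixed actions. The closest result we know for changing actions is by Hu, Yao, Zhang and Zhou [11]. They treat drift as misspecification and prove $\widetilde{\mathcal O}(\sqrt{NK}+N^{1/2}B_K^{1/3}K^{2/3})$ for one agent and a known budget.

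External disturbances correspond to corruptions. For one agent and a known budget, He et al. [12] obtain $\widetilde{\mathcal O}(N\sqrt K+NB_K)$, against a stronger adversary than ours. Liu et al. [13] obtain $\widetilde{\mathcal O}(\sqrt{NK}+\sqrt NB_K)$ for fixed actions. Exponential weights [14] over a net of initial states tolerates corruption, but has leading term $N\sqrt{IK}$.

### B. Statement of Contributions

We develop one algorithmic framework with a *plain* version and a *voting* version. Neither is told the type or the size of the disturbance. Omitting logarithms, the regrets in the two settings of [1] are as follows.

| | Type I | Type II |
|---|---|---|
| [1] | $N^2\sqrt K+N^{5/2}B_K$ | $N^2B_K^{1/3}K^{2/3}$ |
| Plain (polynomial time) | $\sqrt{NIK}+\sqrt{NI}\,B_K$ | $\sqrt{NIK}+\sqrt I(NB_K)^{1/3}K^{2/3}$ |
| Voting | $\sqrt{NIK}+M^{\rm ex}$, with $M^{\rm ex}\le\sqrt NB_K$ | same as plain |
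| Lower bound | $\sqrt{NIK}+M^{\rm ex}$ | same as plain |

Already for one agent, the factor $N^{1/2}$ of [11] becomes $N^{1/3}$. In the voting version, an external disturbance that touches a bounded number of points per step costs no power of $N$, and the leading term remains optimal.

## II. Problem Statement

### A. Environment with Two Types of Disturbances

Let $\mathcal S$ be a set of $N$ points. The state $\phi_k\in\mathbb R_+^N$ and the measurable state $\widetilde\phi_k$ obey

$$\phi_k=A_k\phi_{k-1}+\delta_k^{\rm in},\qquad \widetilde\phi_k=\phi_k+\delta_k^{\rm ex}.$$

The initial state $\phi_1$ is unknown, $\delta^{\rm in}_1=0$, and $A_k$ is known by step $k$. Type I is the case $\delta^{\rm in}\equiv0$, and Type II is the case $\delta^{\rm ex}\equiv0$. Write $A[k:t]=A_k\cdots A_t$, an empty product being $\mathbf I$. Unmarked norms are Euclidean or spectral, and $\|x\|_V^2=x^\top Vx$.

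**Assumption 1.** There are known $\kappa\ge1$ and $\bar\phi$ with $\|A[k:t]\|\le\kappa$ and $\|\phi_k\|\le\bar\phi$ for all $k,t$.

**Assumption 2.** The matrices, initial state and disturbances are deterministic. They may depend on the algorithm, but not on its random choices or on the noise.

The hypotheses of either theorem of [1] give bounds $\kappa$ and $\bar\phi$. Their lower bound on $A[k:t]$ is not needed, so dissipative and singular dynamics are covered. The unknown budgets are

$$B^{\rm in}=\sum_{k\le K}\|\delta_k^{\rm in}\|,\qquad B^{\rm ex}=\sum_{k\le K}\|\delta_k^{\rm ex}\|,\qquad M^{\rm ex}=\sum_{k\le K}\|\delta_k^{\rm ex}\|_1\le\sqrt NB^{\rm ex}.$$

### B. Multi-Agent Source Seeking

At step $k$, the $I\le N$ agents occupy a set $S_k\subseteq\mathcal S$. Each reads $\widetilde\phi_k$ on a sensing area of at most $m\le N$ points that contains its position. The readings are shared, and carry independent centered Gaussian noises of known variance at most $\bar v$. With $\phi(S)=\sum_{s\in S}\phi(s)$, the regret is

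$$r_k(S)=\max_{|S'|=I}\phi_k(S')-\phi_k(S),\qquad R_K=\sum_{k=1}^Kr_k(S_k).$$

This is the regret of [1] for each type. Note that $0\le r_k\le\sqrt I\bar\phi$.

## III. Development of the Online Algorithm

The algorithm has three ingredients: 1) filters that query their points at a common rate; 2) an elimination procedure for a given window length; and 3) a restart rule that finds this length.

Fix a confidence level $\delta\in(0,1)$ and put $\lambda=c_0\log(2NK/\delta)$. We write $a\lesssim b$ for $a\le c\lambda^cb$, and "w.h.p." for a failure probability of at most $(2NK)^ce^{-\lambda}$. Here $c$ denotes absolute constants independent of $c_0$, and $c_0$ is a sufficiently large absolute constant.

### A. Estimation of the Environment from Random Queries

Each agent uses only the reading at its own position $s$. It adds independent Gaussian noise to bring the variance to $\bar v$, divides by

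$$\sigma=2\max\{\kappa\bar\phi,\sqrt{2\bar v\lambda}\},$$

and clips the result to $[-1,1]$. Call the outcome $z_k(s)$. Except in the two theorems and Appendix II-C, states and disturbances are now measured in units of $\sigma$.

W.h.p. no noise value exceeds $1/2$ in magnitude. We may therefore analyze the model in which larger noise values are replaced by zero. In that model clipping leaves an undisturbed reading unchanged. Since clipping is 1-Lipschitz,

$$\mathbb Ez_k(s)=\phi_k(s)+c_k(s),\qquad |c_k(s)|\le|\delta_k^{\rm ex}(s)|.$$

Consider an interval $W$ that starts at $t$ and has at most $H\le K$ steps. For $k\in W$, define

$$X_k=A[k:t+1]/\kappa,\quad\theta=\kappa\phi_t,\quad f_k=X_k\theta,\quad d_k=\phi_k-f_k,\quad\epsilon_k=d_k+c_k.$$

Then $\|X_k\|,\|\theta\|,\|f_k\|\le1$, $\mathbb Ez_k=f_k+\epsilon_k$ and $\|\epsilon_k\|_\infty\le2$. Let $x_{k,s}^\top$ be row $s$ of $X_k$, and put $\rho=\rho_H=\sqrt{NIH}$.

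A *filter* has an accuracy $\Delta\le1/2$ and a rate $p\le1$, both powers of two. It stores $V_k$ and $\zeta_k$, initially $\mathbf I$ and $0$. Given an input set $U_k\subseteq\mathcal S$, it forms

$$G_k=\{s\in U_k:\|x_{k,s}\|_{V_k^{-1}}\le\gamma\},\qquad w_{k,s}=\min\{1,\gamma/\|x_{k,s}\|_{V_k^{-1}}\},$$

where $\alpha=\Delta/8$ and $\gamma=\alpha/(4\lambda)$.

The filter then splits $U_k$, by a fixed rule, into $\lceil p|U_k|\rceil$ groups of at most $1/p$ points. Independently in each group it selects at most one point, each with probability $p$. The selected points form the *query set* $Q_k$. Let $\Omega_k$ be diagonal, with entries $pw_{k,s}$ on $U_k$ and zero elsewhere. The update is

$$V_{k+1}=V_k+X_k^\top\Omega_kX_k,\qquad\zeta_{k+1}=\zeta_k+\sum_{s\in Q_k}w_{k,s}x_{k,s}z_k(s).$$

The *plain forecast* at $s\in G_k$ is $\hat y_k(s)=x_{k,s}^\top V_k^{-1}\zeta_k$.

**Lemma 1.** For deterministic inputs, the following statements hold.

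1. $p\sum_k|U_k\setminus G_k|\le2N\log(1+H)/\gamma^2$.
2. For $s\in G_k$,
$$x_{k,s}^\top V_k^{-1}\zeta_k-f_k(s)=\nu_{k,s}+x_{k,s}^\top V_k^{-1}\Big(\sum_{j<k}X_j^\top\Omega_j\epsilon_j-\theta\Big),\tag{1}$$
where w.h.p. all $|\nu_{k,s}|\le3\lambda\gamma$.
3. For all vectors $\xi,\epsilon$,
$$\|\xi+X_k^\top\Omega_k\epsilon\|^2_{V_{k+1}^{-1}}\le\|\xi\|^2_{V_k^{-1}}+\|\epsilon\|^2_{\Omega_k}-\tfrac12\|\epsilon-X_kV_k^{-1}\xi\|^2_{\Omega_k}.\tag{2}$$

*Proof:* See Appendix I.

The *voting forecast* lets a finite family of experts guess the bias in (1). A *letter* is a tuple $(j,s,\varsigma,o)$ with $t\le j<t+H$, $s\in\mathcal S$, $\varsigma\in\{-1,0,1\}$ and $o\in\{0,1\}$. It stands for the correction $\varsigma x_{j,s}/\|x_{j,s}\|_{V_j^{-1}}$, in force from step $j+o$ onward (with $0/0=0$). An *expert* is a word of $\lfloor6p\Delta\rho\rfloor$ letters.

Let $u_k^i$ be the sum of the corrections of expert $i$ in force at step $k$. Its opinion $a_k^i\in\mathbb R^{G_k}$ is formed from the numbers $x_{k,s}^\top V_k^{-1}(\zeta_k+u_k^i)$. Each is soft-thresholded by $v\mapsto\operatorname{sign}(v)(|v|-\alpha)_+$, and the resulting vector is projected onto the unit ball.

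To merge the opinions, define on $\mathbb R^{G_k}$

$$\Phi(v)=\max_{g\in\mathcal G}\{\langle g,v\rangle-4\alpha\|g\|_1\},\qquad\mathcal G=\{g:\|g\|_\infty\le1,\ \|g\|_1\le\alpha^{-2}\}.\tag{3}$$

Thus $\Phi(v)$ sums the $\alpha^{-2}$ largest of the numbers $(|v(s)|-4\alpha)_+$, or all of them if there are fewer. It is even, convex and coercive, and its subgradients are the maximizers in (3).

The experts carry weights $\pi_k^i$, initially one. The forecast $\hat y_k$ is a minimizer of $y\mapsto\sum_i\pi_k^i\Phi(a_k^i-y)$. By optimality, we can choose $g_k^i\in\partial\Phi(a_k^i-\hat y_k)$ with $\sum_i\pi_k^ig_k^i=0$. With $\eta=\alpha/(32\lambda)$ and $\psi(u)=\max\{1+u,1/2\}$, the weights are updated by

$$\pi_{k+1}^i=\pi_k^i\,\psi(\eta Z_k^i),\qquad Z_k^i=\sum_{s\in Q_k\cap G_k}g_k^i(s)z_k(s)-p\langle g_k^i,\hat y_k\rangle.$$

### B. Multi-Agent Seeking on a Window

Let $\Delta_\ell=2^{-\ell}$, and let $L\ge0$ be the number of integers $\ell\ge1$ with $\Delta_\ell\ge N/\rho$. The rates of stage $\ell$ are the powers of two in $[1/(\Delta_\ell\rho),1]$. A separate filter $(\ell,p,n)$, of accuracy $\Delta_\ell$ and rate $p$, is kept for each power of two $1\le n<2N$.

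> **Algorithm 1: one step of Seek($H$).**
>
> Start with the chosen set $S=\emptyset$ and the pool $P=\mathcal S$. Let $J=I-|S|$ always denote the current number of free agents. Perform Steps 1 and 2 for $\ell=1,\dots,L$, then Steps 3 and 4.
>
> **Step 1** (*Forecasting*): Set $U=P$. Go through the rates in increasing order while $U\ne\emptyset$. If $p|U|>J$, jump to Step 3. Otherwise pass $U$ to the filter $(\ell,p,n)$ with $n/2<|U|\le n$. Record its forecasts on $G$, move its query set $Q$ from $P$ to $S$, and delete $G\cup Q$ from $U$.
>
> **Step 2** (*Accepting and Rejecting*): If $J=0$, jump to Step 3. Let $\tau$ be the $J$-th largest forecast of this stage in $P$. Move the points with forecast above $\tau+2\Delta_\ell$ from $P$ to $S$. Discard from $P$ those below $\tau-2\Delta_\ell$.
>
> **Step 3** (*Filling*): Move any $J$ points from $P$ to $S$, and propose $S$.
>
> **Step 4** (*Updating*): On a *learning step*, the agents occupy $S$ and the called filters are updated. On other steps all filters stay unchanged.

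The procedure is well defined. Indeed, $|Q|\le\lceil p|U|\rceil\le J$, and $J\le|P|$ is preserved. Rate one queries its whole input, so every point of $P$ has a forecast in Step 2.

### C. Adaptation to Unknown Disturbances

The optimal value changes with the dynamics even without a disturbance, so comparing present and past rewards does not detect one. We instead compare copies of Seek on the same steps. Below, $\Lambda$ is the polylogarithmic factor of Proposition 1.

> **Algorithm 2: source seeking with restarts.**
>
> Time is divided into blocks, the first of level $0$. A block of level $b$ has nominal length $H=2^b$ and starts a *main copy* of Seek($H$). Each proper dyadic subinterval $W$ is selected independently with probability $q_W=\sqrt{|W|/H}$. A selected interval carries a *probe*: a fresh copy of Seek($|W|$) with a score $T_W$, initially zero. At each step $k$:
>
> **Step 1** (*Seeking*): Draw $\iota_k$ uniformly from $\{0,\dots,b\}$. If a probe of length $2^{\iota_k}$ is live, it takes a learning step. Otherwise the agents follow the main copy, which learns only if $\iota_k=b$.
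>
> **Step 2** (*Scoring*): For each live probe, of length $2^j$, add $(\mathbf 1[\iota_k=j]-\mathbf 1[\iota_k=b])\sum_{s\in S_k}z_k(s)$ to $T_W$. The probe stops when $|T_W|\ge5\Lambda\rho_{|W|}$ or $W$ ends. It raises an *alarm* if $T_W\ge5\Lambda\rho_{|W|}$.
>
> **Step 3** (*Restarting*): If the block has at least $7\lambda^2\Lambda$ alarms, abort it and start a block of level $0$. Otherwise, if it is complete, start a block of level $b+1$.

The plain version needs $\widetilde{\mathcal O}(N^3)$ arithmetic operations per step, which is the cost of a Kalman update up to logarithms.

## IV. Regret Analysis

We first treat windows with little disturbance, then arbitrary disturbances, and finally the lower bound.

### A. On Calm Intervals

For an interval $W$, put $D(W)=\kappa\sum_{k\in W}\|\delta_k^{\rm in}\|$ and

$$C(W)=\sqrt{NI}\sum_{k\in W}\|\delta_k^{\rm ex}\|\quad\text{(plain)},\qquad C(W)=\sum_{k\in W}\|\delta_k^{\rm ex}\|_1\quad\text{(voting)}.$$

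In both versions, $\|d_k\|\le D(W)$ and $\sum_{k\in W}\|c_k\|_1\le C(W)$. Call $W$ *$H$-calm* if

$$|W|\le H,\qquad D(W)\le\sqrt{N/H},\qquad C(W)\le\rho_H.$$

Call it *calm* if it is $|W|$-calm.

**Proposition 1.** There is a factor $\Lambda=c\lambda^c\ge\lambda$ with the following property. Let Seek($H$) start at the first step of an $H$-calm interval $W$, and let its learning steps form a fixed set $W_0\subseteq W$. Then w.h.p.

$$\sum_{k\in W_0}r_k(S_k)\le\Lambda\rho_H.$$

*Proof:* See Appendix II-A.

### B. On Disturbances of Both Types

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 satisfies

$$R_K\lesssim\sigma\sqrt{NIK}+\sqrt I\,(\sigma^2\kappa NB^{\rm in})^{1/3}K^{2/3}+\begin{cases}\sqrt{NI}\,B^{\rm ex}&\text{(plain)},\\ M^{\rm ex}&\text{(voting)}.\end{cases}$$

*Proof:* See Appendix II-B.

**Theorem 2.** Let $N\ge4I$, $A_k=\mathbf I$ and $\bar\phi=1$, with unit noise variance. For every algorithm and all $B,M\ge0$, some environment with $B^{\rm in}\le B$, $M^{\rm ex}\le M$ and $B^{\rm ex}\le M/\sqrt I$ has

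$$\mathbb ER_K\ge c\min\Big\{\sqrt IK,\ \sqrt{NIK/m}+\sqrt I\,(NB/m)^{1/3}K^{2/3}+M\Big\},$$

where $c>0$ is an absolute constant.

*Proof:* See Appendix II-C.

### C. Further Discussions

First, take $\delta=1/(2K)$ and recall that $R_K\le\sqrt I\bar\phi K$. For $N\ge4I$ and constant $m,\kappa,\bar\phi,\bar v$, the two theorems determine the minimax regret in $(N,I,K,B^{\rm in},M^{\rm ex})$ up to logarithms. The term $\sqrt{NIK}$ has no counterpart in [1, Theorem 2], but it is unavoidable. It is dominated once $B^{\rm in}\ge\sqrt{N/K}$.

Second, the exponent $N^{1/3}$ comes from the common query rate. A filter samples every point it forecasts at the same rate, so (2) bounds the squared bias, summed over these points, by the squared Euclidean drift. No dimension factor is lost.

Third, the results have limits. The voting version takes exponential time. Assumption 2 excludes disturbances that react to the run. If the external disturbance is measured only by $B^{\rm ex}$, its cost is placed between $\sqrt IB^{\rm ex}$ and $\sqrt NB^{\rm ex}$. The resulting regret bounds match when $B^{\rm ex}\le\sqrt{IK}$ or $I$ is proportional to $N$, and the remaining range is left open.

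## V. Conclusion

One algorithm attains the minimax regret of multi-agent source seeking, up to logarithms, for a Euclidean internal budget and an external mass budget, without knowing either. For internal disturbances it runs in polynomial time. Whether the optimal cost of external disturbances can also be attained efficiently is not settled here.

## Appendix I: Proof of Lemma 1

We use Bernstein's inequality in the following form. If independent variables $T_i$ satisfy $|T_i|\le\omega$ and $\sum_i\mathbb ET_i^2\le\omega^2$, then

$$\mathbb P\Big(\Big|\sum_i(T_i-\mathbb ET_i)\Big|>3\lambda\omega\Big)\le2e^{-\lambda}.\tag{4}$$

*Statement 1.* The matrix $Y=V_k^{-1/2}X_k^\top\Omega_kX_kV_k^{-1/2}$ satisfies $0\preceq Y\preceq\mathbf I$. Hence

$$\log\frac{\det V_{k+1}}{\det V_k}\ge\tfrac12\operatorname{Tr}Y\ge\tfrac12p\gamma^2|U_k\setminus G_k|.$$

Sum over $k$ and use $V_k\preceq(1+H)\mathbf I$.

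*Statement 2.* We have $\mathbb E\zeta_k=(V_k-\mathbf I)\theta+\sum_{j<k}X_j^\top\Omega_j\epsilon_j$. This gives (1) with $\nu_{k,s}=x_{k,s}^\top V_k^{-1}(\zeta_k-\mathbb E\zeta_k)$. Each past group contributes to $x_{k,s}^\top V_k^{-1}\zeta_k$ an independent term of magnitude at most $\gamma$. The second moments sum to at most

$$\sum_{j<k}\|X_jV_k^{-1}x_{k,s}\|_{\Omega_j}^2\le\|x_{k,s}\|^2_{V_k^{-1}}\le\gamma^2.$$

Apply (4) and a union bound.

*Statement 3.* Drop the index $k$. The left side of (2) is the maximum over $u$ of $2u^\top(\xi+X^\top\Omega\epsilon)-\|u\|_V^2-\|Xu\|_\Omega^2$. Substituting $u=V^{-1}\xi+v$ turns it into

$$\|\xi\|_{V^{-1}}^2+\|\epsilon\|_\Omega^2-\min_v\big\{\|v\|_V^2+\|\epsilon-XV^{-1}\xi-Xv\|_\Omega^2\big\}.$$

Since $\|Xv\|_\Omega\le\|v\|_V$, the minimum is at least $\frac12\|\epsilon-XV^{-1}\xi\|_\Omega^2$. ∎

## Appendix II: Proofs of Main Theorems

Several devices are borrowed. Independent stages come from [4], [5], the weights $w_{k,s}$ from [12], and accepting and rejecting from [15]. Random queries with an expected Gram matrix are used in [13], and drift is viewed as misspecification as in [11]. Experts indexed by lists of corrections follow [16], and the balanced weight update is inspired by [17]. The probe schedule follows [10], [18], and the lower bound uses the windows of [19]. The contributions of our proofs are i) the cascade of query rates; and ii) a description of the filter's bias whose length involves $N$ only through the disturbance and logarithms.

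Besides (4) and Azuma's inequality, we use the Chernoff bound: a sum $Y$ of independent Bernoulli variables satisfies w.h.p.

$$\tfrac12\mathbb EY-\lambda\le Y\le2\,\mathbb EY+\lambda.\tag{5}$$

### A. Proof of Proposition 1

Only learning steps matter, so all inputs are taken to be empty on other steps. Give each filter its own coins and its own independent copy of the readings. This does not change the law of the run, because at each step a point is queried by at most one filter.

Order the filters by stage and then by rate. By induction, the entire input sequence of a filter is determined by the randomness of earlier filters. When analyzing one filter we condition on that randomness, so that Lemma 1 applies. We use throughout that

$$N/\Delta\le\rho,\qquad p\Delta\rho\ge1,\qquad\sum_k\|d_k\|^2\le N,\qquad\sum_k\|c_k\|_1\le\rho.\tag{6}$$

Let $U_k^{\ell,p}$ be the set $U$ when rate $p$ of stage $\ell$ is reached, even if the algorithm then jumps. It is empty if this rate is not reached.

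**Lemma 2.** For every rate, $p\sum_k|U_k^{\ell,p}|\lesssim\rho/\Delta_\ell$. If $p$ is not the lowest rate of its stage, then $p\sum_k|U_k^{\ell,p}|\lesssim N/\Delta_\ell^2$.

*Proof:* The lowest rate has $p<2/(\Delta_\ell\rho)$, so $pNH\le2\rho/\Delta_\ell$. At any other rate, a nonempty $U_k^{\ell,p}$ lies in the set $U_k\setminus G_k$ of a filter of rate $p/2$. Sum Lemma 1-1) over the values of $n$, and use (6). ∎

The *excess* of a filter at $s\in G_k$ is $(|\hat y_k(s)-f_k(s)|-\Delta)_+$. Let $E_k$ be the largest total excess over at most $2I$ points.

**Lemma 3.** In the plain version, every filter has $\sum_kE_k\lesssim\rho$ w.h.p.

*Proof:* Put $\beta_k^d=X_kV_k^{-1}\sum_{j<k}X_j^\top\Omega_jd_j$, and define $\beta_k^c$ likewise from $c_j$. In (1), the terms with $\nu$ and $\theta$ total at most $3\lambda\gamma+\gamma\le\alpha$. The excess at $s$ is therefore at most

$$(|\beta_k^d(s)|-\alpha)_++(|\beta_k^c(s)|-\alpha)_+.$$

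Telescoping (2) gives $\sum_k\|d_k-\beta_k^d\|_{\Omega_k}^2\le2\sum_k\|d_k\|_{\Omega_k}^2$. Since $\Omega_k$ equals $p$ on $G_k$ and is at most $p$ elsewhere,

$$\sum_k\sum_{s\in G_k}\beta_k^d(s)^2\le6\sum_k\|d_k\|^2\le6N.$$

As $(|v|-\alpha)_+\le v^2/\alpha$, the drift contributes at most $48\rho$.

Next let $\xi_j=X_j^\top\Omega_jc_j$. The weights ensure that $\|\xi_j\|_{V_j^{-1}}\le p\gamma\sum_{s\in U_j}|c_j(s)|$. At the lowest rate this gives $|\beta_k^c(s)|\le p\gamma^2\rho\le\alpha$ on $G_k$, so nothing is contributed.

At another rate, use $\|\xi_j\|_{V_j^{-1}}\le p\gamma\sqrt n\|c_j\|$. Telescoping (2) with $\epsilon=0$ gives

$$\sum_{k>j}\|X_kV_k^{-1}\xi_j\|_{\Omega_k}^2\le2\|\xi_j\|^2_{V_j^{-1}}.$$

Calmness gives $\sum_j\|c_j\|\le\sqrt H$. By the triangle inequality,

$$\Big(\sum_k\sum_{s\in G_k}\beta_k^c(s)^2\Big)^{1/2}\le\gamma\sqrt{2pnH}.$$

If the filter is called $T$ times, then $pnT\lesssim N/\Delta^2$ by Lemma 2. At most $2IT$ terms enter $\sum_kE_k$. By Cauchy–Schwarz, they contribute at most $2\gamma\sqrt{IHpnT}\lesssim\rho$. ∎

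For the voting version, write $\epsilon_k=\epsilon_k'+\epsilon_k''$, where $\epsilon_k'$ keeps the entries of magnitude at most $\alpha$. Define

$$h_k=\|\epsilon_k'\|^2/\alpha+\|\epsilon_k''\|_1=\sum_s\min\{\epsilon_k(s)^2/\alpha,|\epsilon_k(s)|\}.$$

Each summand is at most $4d_k(s)^2/\alpha+2|c_k(s)|$, as one sees by considering which of $|d_k(s)|$ and $|c_k(s)|$ is larger. Hence $h:=\sum_kh_k\le34\rho$ by (6).

**Lemma 4.** There is an expert $*$, determined by the inputs and the environment, such that $\|a_k^*-f_k\|_\infty\le2\alpha$ on $G_k$ whenever $|\nu_{k,s}|\le3\lambda\gamma$ for all $s\in G_k$.

*Proof:* We build its word while tracking a vector $\xi$, initially $-\theta$. Call $\|\xi\|^2_{V_k^{-1}}$ its energy, which is initially at most one.

A *repair* at step $k$ repeats the following operation. If some $s\in U_k$ has $|x_{k,s}^\top V_k^{-1}\xi|>\|x_{k,s}\|_{V_k^{-1}}$, append a letter $(k,s,\varsigma,o)$ with $\varsigma=-\operatorname{sign}(x_{k,s}^\top V_k^{-1}\xi)$, and add its correction to $\xi$. Expanding the square shows that each letter lowers the energy by more than one.

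At step $k$, proceed in three parts.

1. Repair with $o=0$.
2. For each $s\in U_k$ in turn, add $pw_{k,s}\epsilon_k''(s)x_{k,s}$ to $\xi$ and repair with $o=1$. Each addition follows a repair, so it raises the energy by at most
$$2p\gamma|\epsilon_k''(s)|+(p\gamma\epsilon_k''(s))^2\le p\alpha|\epsilon_k''(s)|.$$
3. Add $X_k^\top\Omega_k\epsilon_k'$ and pass to $V_{k+1}$. By (2), the energy rises by at most $p\|\epsilon_k'\|^2$.

The energy stays nonnegative. Thus at most $1+p\alpha h\le6p\Delta\rho$ letters are used. Pad the word with letters having $\varsigma=0$.

After part 1, we have $\xi=\sum_{j<k}X_j^\top\Omega_j\epsilon_j-\theta+u_k^*$ and $|x_{k,s}^\top V_k^{-1}\xi|\le\gamma$ on $G_k$. By (1), the expert's error before thresholding is at most $\alpha$. After thresholding, the error is at most $2\alpha$ and each entry is at most $|f_k(s)|$ in magnitude. The projection therefore has no effect. ∎

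**Lemma 5.** In the voting version, every filter has $\sum_kE_k\lesssim\rho$ w.h.p.

*Proof:* Fix a step, drop its index, restrict vectors to $G$, and condition on the past.

Every $g\in\mathcal G$ has $\|g\|\le1/\alpha$. Hence $\Phi(a^i)\le1/\alpha$ and $\Phi(\hat y)\le\Phi(a^i-\hat y)+1/\alpha$. Averaging with the weights and comparing the minimizer $\hat y$ with zero gives

$$\Phi(\hat y)\le2/\alpha.\tag{7}$$

Decompose

$$Z^i=\nu^i+\mu^i+p\langle g^i,\epsilon''\rangle,\qquad\mu^i=p\langle g^i,f+\epsilon'-\hat y\rangle.$$

Then $\nu^i$ is centered, with variance at most $p\|g^i\|_1$. By (3) and (7), $|\langle g^i,\hat y\rangle|\le6/\alpha$. Consequently $|\mu^i|\le8/\alpha$ and $\eta|\mu^i|\le1/4$.

*Total weight.* Let $\Pi=\sum_i\pi^i$. By (4) with $\omega=1/\alpha$, and since $|\nu^i|\le2N$ always,

$$\mathbb E(\eta|\nu^i|-\tfrac14)_+\le4Ne^{-\lambda}\le1/H.$$

We have $\sum_i\pi^iZ^i=0$ and $\psi(u)=1+u+(-u-\frac12)_+$. Therefore $\mathbb E\Pi_{k+1}\le(1+1/H+\eta ph_k)\Pi_k$. By iteration and Markov's inequality, w.h.p.

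$$\log\Pi_{\rm end}\le6p\Delta\rho\log(6NH)+1+\eta ph+\lambda.\tag{8}$$

*Weight of the expert $*$.* Put $\Phi_k=\Phi(a_k^*-\hat y_k)$. Suppose the noise condition of Lemma 4 holds at this step, which is decided by the past. Since $g^*$ attains the maximum in (3),

$$\mu^*\ge p\big(\Phi_k+(4\alpha-2\alpha-\alpha)\|g^*\|_1\big).$$

In particular, $\mathbb E(\nu^*)^2\le\mu^*/\alpha$. The function $\log\psi$ is 2-Lipschitz, and $1/\psi(u)\le1-u+2u^2$ for all real $u$. It follows that

$$\mathbb E\frac1{\psi(\eta Z^*)}\le e^{2\eta ph_k}\Big(1-\eta\mu^*+2(\eta\mu^*)^2+\frac{2\eta^2\mu^*}{\alpha}\Big)\le e^{2\eta ph_k-\eta p\Phi_k/4}.$$

Thus $\exp\big(\eta p\sum_{j<k}(\Phi_j/4-2h_j)\big)/\pi_k^*$, stopped when the noise condition first fails, is a supermartingale starting at one. W.h.p. it is never stopped and ends below $e^\lambda$. Combining this with $\pi^*\le\Pi$, (8) and (6) yields

$$\sum_k\Phi_k\le12h+\frac{4\big(6p\Delta\rho\log(6NH)+3\lambda\big)}{\eta p}\lesssim\rho.$$

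*Excess.* At most $\alpha^{-2}$ points have $|f(s)|>\alpha$. By (7), at most $\alpha^{-2}$ points have $|\hat y(s)|>6\alpha$. Only these points can have positive excess, and each excess is at most $(|a^*(s)-\hat y(s)|-4\alpha)_+$. Hence $E_k\le2\Phi_k$. ∎

We can now prove the proposition. Fix a step, and let $E_{k,\ell}$ be the sum of $E_k$ over the filters of stage $\ell$. Track the quantity

$$\Psi=f_k(S)+\max_{T\subseteq P,\ |T|=J}f_k(T).$$

It starts at the optimal value under $f_k$ and ends at $f_k(S_k)$. It decreases in two ways.

*Accepting and rejecting.* Move each value of $f_k$ on $P$ toward its forecast by its excess. The resulting vector $f'$ is within $\Delta_\ell$ of the forecasts, so its $J$-th largest entry is within $\Delta_\ell$ of $\tau$. An optimal $J$-set for $f'$ therefore contains all accepted points and no rejected one. It differs from an optimal set for $f_k$ in at most $2I$ points. Thus $\Psi$ falls by at most $E_{k,\ell}$.

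*Querying and filling.* After stage $\ell$, each value of $f_k$ in the pool is within $3\Delta_\ell$, plus its excess, of $\tau$. Initially this holds with $\ell=0$, $\tau=0$ and no excess. Forcing $q\le J$ pool points into $S$ exchanges at most $q$ points of an optimal set. Thus $\Psi$ falls by at most $6\Delta_\ell q+E_{k,\ell}$.

Let $q_{k,\ell}$ count the points queried in stage $\ell$, together with those filled after a jump from that stage. Treat them as one exchange. The regret under $f_k$ is then at most

$$\sum_{\ell=1}^L(12\Delta_\ell q_{k,\ell}+2E_{k,\ell})+6\Delta_LI.$$

A jump at rate $p$ fills fewer than $p|U_k^{\ell,p}|$ points, and the number of queries obeys (5). Lemma 2 therefore gives $\Delta_\ell\sum_kq_{k,\ell}\lesssim\rho$. There are at most $\lambda^3$ filters, so Lemma 3 or 5 bounds the total excess. Also $\Delta_L<2N/\rho$, whence $\Delta_LIH\le2\rho$. Finally, replacing $f_k$ by $\phi_k$ costs at most $2\sqrt I\sum_k\|d_k\|\le2\rho$. ∎

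### B. Proof of Theorem 1

Extend the environment beyond $K$ with identity dynamics and no disturbance. Fix a block $\mathcal B$ of level $b$ and nominal length $H$, and condition on its past. Note that $H\le K$ and $b+1\le\lambda$. Write $\rho_W=\rho_{|W|}$.

For every dyadic $W\subseteq\mathcal B$, of length $2^j$, define a *virtual run* of Seek($|W|$). It has its own coins and readings, learns exactly when $\iota_k=j$, and is never stopped. These runs also define virtual scores and alarms. They are independent of the selection of probes, and the actual copies can be coupled to agree with them while live.

Let $S_k^W$ be the virtual proposals. Put $R^W(W')=\sum_{k\in W'}r_k(S_k^W)$ and $R=R^{\mathcal B}$. W.h.p., for all dyadic $W$ and all prefixes $W'$ of $W$,

$$R^W(W')\le2(b+1)\Lambda\rho_W\quad\text{if $W'$ is $|W|$-calm},\tag{9}$$

and, for $W\ne\mathcal B$,

$$\Big|T_W(W')-\frac{R(W')-R^W(W')}{b+1}\Big|\le\Lambda\rho_W+C(W'),\tag{10}$$

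$$\sum_{k\in W':\,\iota_k=j}\big(r_k(S_k^W)-r_k(S_k^{\mathcal B})\big)\le\frac{R^W(W')-R(W')}{b+1}+\Lambda\rho_W.\tag{11}$$

Here $T_W(W')$ is the score at the end of $W'$.

To see these bounds, reveal the proposals at each step before $\iota_k$. All martingale increments involved are at most $2I$ in magnitude. Azuma's inequality bounds each deviation by $2I\sqrt{2\lambda|W|}\le\Lambda\rho_W$. This gives (11). It also gives (9), after applying Proposition 1 conditionally on $(\iota_k)$. For (10), the conditional mean of a score increment is

$$\frac{r_k(S_k^{\mathcal B})-r_k(S_k^W)+c_k(S_k^W)-c_k(S_k^{\mathcal B})}{b+1}.$$

Two consequences follow.

- **(a)** If $W\ne\mathcal B$ is calm and $R(W)>9(b+1)\Lambda\rho_W$, its virtual probe raises an alarm. By (9) and (10), its score never falls below $-4\Lambda\rho_W$ and ends above $5\Lambda\rho_W$.
- **(b)** If a virtual probe raises an alarm at the end of $W'$, then $R(W')+C(W')\ge\rho_W$, by (10).

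Let $\mathcal A(t)$ be the set of intervals whose virtual probes raise an alarm by step $t$, and let $n(t)$ of them be selected. Given the virtual runs, $n(t)$ is a sum of independent Bernoulli variables with mean

$$q(t)=\sum_{W\in\mathcal A(t)}\rho_W/\rho_H.$$

So w.h.p. (5) holds for every $n(t)$.

**Lemma 6.** Let $\mathcal B'$ be the executed part of the block. W.h.p., the block is aborted only if $\mathcal B'$ is not $H$-calm, and

$$\sum_{k\in\mathcal B'}r_k(S_k)\lesssim\rho_H+C(\mathcal B')+\sum_{\substack{W\subseteq\mathcal B'\text{ dyadic}\\ W\text{ not calm}}}\rho_W.\tag{12}$$

*Proof:* Let $\mathcal B'$ end at $t$, and suppose it is $H$-calm. Dyadic intervals of equal length are disjoint. Hence (b) and (9) give

$$q(t)\le b\,\frac{R(\mathcal B')+C(\mathcal B')}{\rho_H}\le3\lambda^2\Lambda.$$

Then $n(t)<7\lambda^2\Lambda$, and the block is not aborted.

In every case $n(t-1)<7\lambda^2\Lambda$, so $\sum_{W\in\mathcal A(t-1)}\rho_W\lesssim\rho_H$. Call a dyadic $W$ *good* if $R(W)\le9(b+1)\Lambda\rho_W$. Single steps are good, since $r_k\le I\le\rho_1$.

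Split the steps of $\mathcal B'$ before $t$ into at most $b$ proper dyadic intervals, and keep bisecting every interval that is not good. Each final piece is good, and is either an initial interval or half of a bisected one. By (a), each bisected interval is in $\mathcal A(t-1)$ or is not calm. This bounds $R(\mathcal B')$ by the right side of (12).

It remains to add the cost of following probes instead of the main copy. Consider a probe that is live on $W'$. Its final score has magnitude at most $5\Lambda\rho_W+I$. By (10) and (11), its additional regret is at most $8\Lambda\rho_W+C(W')$. By (5), the number of probes of length $2^j$ is $\lesssim2^{(b-j)/2}$. Their total cost over all $j$ is $\lesssim\rho_H+C(\mathcal B')$. ∎

There are at most $K$ blocks, so w.h.p. Lemma 6 holds for all of them. Put $D=D([1,K])$ and $C=C([1,K])$.

Consider disjoint intervals $W_i\subseteq[1,K]$ and numbers $H_i\ge|W_i|$ such that $\sum_iH_i\le K$ and $W_i$ is not $H_i$-calm. We claim that

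$$\sum_i\rho_{H_i}\le C+\sqrt I(ND)^{1/3}K^{2/3}.\tag{13}$$

The intervals with $C(W_i)>\rho_{H_i}$ contribute at most $C$. The others have $D(W_i)>\sqrt{N/H_i}$, and Hölder's inequality gives

$$\sum_i\sqrt{H_i}\le\Big(\sum_iH_i^{-1/2}\Big)^{1/3}\Big(\sum_iH_i\Big)^{2/3}\le(D/\sqrt N)^{1/3}K^{2/3}.$$

This proves the claim. Applying it once for each dyadic length bounds the last term of (12), summed over all blocks.

For the terms $\rho_H$, cut the run after every abort. Within each resulting epoch the nominal lengths double, so these terms total at most four times the last one. An epoch whose last block has nominal length $H$ contains at least $H$ steps. Hence (13) applies to the aborted blocks, and the final epoch contributes at most $4\rho_K$. Altogether,

$$R_K\lesssim\sqrt{NIK}+\sqrt I(ND)^{1/3}K^{2/3}+C.$$

Returning to the original units proves the theorem. ∎

### C. Proof of Theorem 2

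We force each term separately with a random environment drawn in advance. Averaging then gives a deterministic one. The states have the form $\varepsilon\mathbf 1_{S^*}$, where $S^*$ is a uniform $I$-subset and $\varepsilon\le I^{-1/2}$.

*External disturbance.* Keep $S^*$ fixed, and take $\varepsilon=\min\{I^{-1/2},M/(IK)\}$ and $\delta_k^{\rm ex}=-\phi_k$. Both external budgets are met, and the readings are independent of $S^*$. An occupied point lies in $S^*$ with probability $I/N\le1/4$. The expected regret is at least $\frac34\min\{\sqrt IK,M\}$.

*One window.* Put $N_m=N/m$. Draw a fresh $S^*$ for a window of $H$ steps, and take

$$\varepsilon=I^{-1/2}\min\{1,\tfrac12\sqrt{N_m/H}\}.$$

Condition on the past. Write $S^*=S^-\cup\{s\}$, where $S^-$ is a uniform $(I-1)$-subset and $s$ is uniform among the other $N'\ge3N/4$ points. Let $T_s$ count the steps at which $s$ is occupied, and let $O_s$ count its readings.

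The relative entropy of the run with sources $S^-$ with respect to the run with sources $S^-\cup\{s\}$ is $\varepsilon^2\mathbb E_{S^-}O_s/2$. Pinsker's inequality gives

$$\mathbb E_{S^-\cup\{s\}}T_s\le\mathbb E_{S^-}T_s+\tfrac12H\varepsilon\sqrt{\mathbb E_{S^-}O_s}.$$

Since $\sum_sT_s\le IH$ and $\sum_sO_s\le mIH$, averaging yields

$$\mathbb ET_s\le\frac{IH}{N'}+\frac{H\varepsilon}2\sqrt{\frac{mIH}{N'}}\le\frac{2H}3.$$

As $s$ is a uniform element of $S^*$, the expected regret on the window is at least $\varepsilon IH/3$. Taking $H=K$ forces regret $c\min\{\sqrt IK,\sqrt{N_mIK}\}$ with no disturbance.

*Internal disturbance.* If $B<\sqrt{N_m/K}$, the second term of the theorem is smaller than the first. Otherwise take $H=\lceil(K\sqrt{N_m}/B)^{2/3}\rceil\le K$. Redraw $S^*$ at the start of each complete window, and keep it unchanged on the remainder.

Each change has norm at most $\sqrt{2I}\varepsilon\le\sqrt{N_m/H}$. Thus $B^{\rm in}\le K\sqrt{N_m}H^{-3/2}\le B$. The complete windows cover at least $K/2$ steps, so the expected regret is at least

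$$\varepsilon IK/6\ge c\min\{\sqrt IK,\sqrt I(N_mB)^{1/3}K^{2/3}\}.$$

The last inequality uses $N_m\ge1$ when $H=1$, and $H\le2(K\sqrt{N_m}/B)^{2/3}$ otherwise. The largest of the three lower bounds gives the theorem. ∎
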